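\documentclass[11pt]{article}
\usepackage[in]{fullpage}
\usepackage{times,amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\mat}[1]{\mathbf{#1}}

\begin{document}

\title{A Tight Trade-off between Moment Order and Sample Size\\
for Inference in Hidden semi-Markov Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Melnyk and Banerjee proposed a spectral algorithm for inference in hidden semi-Markov models (HSMMs) whose moment tensors have order $O(\log d)$, where $d$ is the longest state persistence. We show that this order cannot be combined with a polynomial sample size, even on typical models, whatever the estimator and wherever the observations are placed. Fix any positive transition matrix and any full-rank emission matrix, and let the duration distributions be random or randomly perturbed. For $C\log d\le\ell\le\sqrt d$, we prove that the number of independent samples needed for inference from a moment tensor of order $\ell$ is
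\[
d^{\,\Theta\left(\log d\,/\,\log(2+\ell/\log d)\right)}.
\]
Logarithmic order therefore costs $d^{\Theta(\log d)}$ samples, and polynomially many samples suffice exactly when $\ell=d^{\Omega(1)}$. The lower bound still holds for $d^{0.99}$ adaptively chosen tensors, while the upper bound uses a single explicit one.
\end{abstract}

\section{Introduction}
\label{sec:intro}

In a hidden semi-Markov model (HSMM), the latent state is held for a random duration whose distribution is a free parameter \cite{yu10}. If there are $n$ states and durations are at most $d$, the model is a hidden Markov model (HMM) with $nd$ states. This number is usually far larger than the alphabet, so a method of moments has to combine several observations in order to tell the states apart.

The \emph{inference} problem is to estimate, from training sequences, the probability of a test sequence. Hsu, Kakade and Zhang \cite{hkz12} solved it for full-rank HMMs with third-order moments and polynomially many samples, and Parikh et al.\ \cite{psit12} extended the approach to latent junction trees. For HSMMs this extension gives tensors of order proportional to $d$, which have exponentially many entries. Melnyk and Banerjee \cite{mb17} proposed to space the observations geometrically. Their algorithm uses a constant number of tensors of order $O(\log d)$, which have polynomial size. Their analysis concerns the rank of the exact moments. It leaves open whether such tensors can also give a polynomial sample bound, perhaps with better spacing, a better estimator, or the exclusion of degenerate models.

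Results on other HMMs with many states suggest that they can. Huang et al.\ \cite{hgkd16} showed that the exact moments of a logarithmic window determine a generic HMM. Sharan et al.\ \cite{sklv17} obtained polynomial sample bounds from logarithmic windows for sparse, well-conditioned transitions without short cycles and with random emissions. Bhaskara et al.\ \cite{bcpv19} obtained smoothed polynomial bounds for sparse transitions and high-dimensional observations. In the other direction, \cite{sklv17} showed that the parameters of certain dense HMMs cannot be recovered from polynomially many samples, a statement about parameters rather than inference. The closest precedent for our question is the work of Eldar et al.\ \cite{elmm20}, who traded the number of entries read per sample against the number of samples for Gaussian vectors with a $d\times d$ Toeplitz covariance. For a general covariance, a fixed set of positions must have size $\Omega(\sqrt d)$, and their trade-off above that size is polynomial.

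In this paper we determine the trade-off for HSMMs between order $\log d$ and order $\sqrt d$. It is governed by the exponent
\begin{equation}
\label{eq:tau}
\tau=\tau(\ell,d)=\frac{\log d}{\log(2+\ell/\log d)} .
\end{equation}
Our two main contributions concern models with random or randomly perturbed durations.
\begin{itemize}
\item Inference to constant accuracy from tensors of order $\ell\le\sqrt d$ needs $d^{\Omega(\tau)}$ samples. The bound is \emph{information-theoretic} and holds with high probability over the model. It allows $d^{1-\gamma}$ different tensors for any fixed $\gamma>0$, with observations arbitrarily far apart. It applies even to two states observed without noise.
\item For $C\log d\le\ell\le\sqrt d$, one explicit set of at most $\ell$ observations and $d^{O(\tau)}$ samples suffice. The lower bound is therefore \emph{tight} up to the constant in the exponent.
\end{itemize}
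We also show that the matrix inverted in \cite{mb17} is quasi-polynomially ill-conditioned for \emph{every} model whose duration probabilities are at most $d^{-\gamma}$.

The scope of these results is as follows. The models are stationary and the number of states is fixed. The upper bound is statistical, and its estimator is not computationally efficient. The sample bounds count independent windows. For estimates pooled over overlapping windows, as in the second algorithm of \cite{mb17}, we bound the precision that the moments must have (Corollary~\ref{cor:pool}), and not the number of sequences. None of our proofs uses the rank theorem of \cite{mb17}.

Section~\ref{sec:notation} collects the standard tools and Section~\ref{sec:problem} defines the problem. The lower bound is in Section~\ref{sec:lower} and the matching construction is in Section~\ref{sec:upper}. Section~\ref{sec:conclusion} concludes, and the appendices contain the longer proofs.

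\section{Notation and Preliminaries}
\label{sec:notation}

We write $[k]=\{1,\ldots,k\}$ and use natural logarithms. For a vector, matrix or tensor, $\|\cdot\|_1$ is the sum of the absolute values of the entries. The Euclidean and operator norms are both written $\|\cdot\|_2$, and $\dist$ is Euclidean distance. The all-ones vector is $\one$, and $1[\cdot]$ is an indicator.

\textbf{Patterns and Moment Tensors} A \emph{pattern} is a finite set $S$ of time stamps, and $o_S=(o_s)_{s\in S}$. The \emph{moment tensor} $P_S$ is the joint distribution of $o_S$. Its order is $|S|$. We write $p_T=P_{[T]}$.

\textbf{Minimum Distance Selection} Suppose we are given $M$ candidate distributions and $N$ independent samples from a distribution $P$. With probability at least $1-\beta$, the estimator of Yatracos returns a candidate $\hat P$ with
\begin{equation}
\label{eq:yatracos}
\|\hat P-P\|_1\le 3\min_{\text{candidates }P'}\|P'-P\|_1+4\sqrt{\log(2M^2/\beta)/(2N)} .
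\end{equation}
This is the bound of \cite[Chapter 6]{dl01} combined with Hoeffding's inequality.

\textbf{A Fourier Norm} For a finitely supported real sequence $f$, let $\|f\|_{(4)}$ be the $L^4[0,1]$ norm of $s\mapsto\sum_jf_je^{2\pi\mathrm{i}js}$. Reflecting $f$ does not change this norm. By Parseval's identity and H\"older's inequality,
\begin{equation}
\label{eq:four}
\|f\|_2^2\le\|f\|_{(4)}^2=\|f*f\|_2,\qquad
\|f*g\|_2\le\|f\|_{(4)}\|g\|_{(4)},\qquad
\|f*g\|_{(4)}\le\|f\|_1\|g\|_{(4)} .
\end{equation}
By the theorem of M.~Riesz \cite{riesz28}, restricting $f$ to an interval increases $\|f\|_{(4)}$ by at most an absolute constant factor $C_0$.

\section{Problem Formulation}
\label{sec:problem}

We use the model of \cite{mb17}, writing $n$, $d$ and $r_t$ for their $n_x$, $n_d$ and $d_t$. The joint latent state is $\zeta_t=(x_t,r_t)\in[n]\times[d]$. If $r_t>1$, then $\zeta_{t+1}=(x_t,r_t-1)$. If $r_t=1$, then $\zeta_{t+1}=(y,k)$ with probability $X(y|x_t)D(k|y)$. In this case we say that an $x_t$-segment \emph{ends} at $t$ and a $y$-segment \emph{starts} at $t+1$. Given the latent path, the observations $o_t\in[n_o]$ are independent with distributions $O(\cdot|x_t)$. The process is stationary and indexed by $t\in\mathbb Z$.

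\medskip
\noindent\textbf{Assumptions}
\begin{itemize}
\item[$A1$.] $n\ge2$ and all entries of $X$ are positive.
\item[$A2$.] All entries of $D$ are positive.
\item[$A3$.] The columns of $O$ are linearly independent.
\item[$A4$.] $D(k|x)=W_{kx}/\Sigma_x$, where $\Sigma_x=\sum_kW_{kx}$ and the weights $W_{kx}\in[0,1]$ are independent random variables with densities at most $K$.
\end{itemize}
The first three assumptions are those of \cite{mb17}, except that we do not need $X$ to be invertible. Assumption $A4$ says what a typical model is, and it implies $A2$ almost surely. It includes tables that are filled with uniform random numbers and then normalized. It also includes any profile $\bar W_{kx}\in[0,1]$ after smoothing to $(1-\sigma)\bar W_{kx}+\sigma\,\mathrm{Unif}[0,1]$, with $K=1/\sigma$.

The matrices $X$ and $O$, the bound $K$ and a number $\gamma\in(0,1)$ are fixed. The letters $c$ and $C$ denote positive constants that depend only on these and may change from line to line. We always assume that $d$ is sufficiently large.

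An \emph{$(\ell,q,N)$-learner} draws $N$ samples. For each sample it names a pattern $S$ with $|S|\le\ell$ and receives $o_S$ from a new independent sequence. It may name at most $q$ distinct patterns, and its choices may be random and may depend on earlier samples. It then outputs a real function $\hat p$ on $[n_o]^T$, with \emph{error} $\|\hat p-p_T\|_1$. When $p_T$ is positive, this is the mean relative error of the estimated probability of a test sequence. All tensors used in \cite{mb17} are marginals of one $P_S$ with $|S|=O(\log d)$, so that design has $q=1$ and $\ell=O(\log d)$.

\subsection{HSMM in Matrix Notations}
\label{sec:matrix}

Let $\mat V$ be the column-stochastic transition matrix of $\zeta_t$, and let $\Pi_x$ be the projection onto the coordinates $(x,\cdot)$. If $\pi$ is the stationary distribution of $X$, then that of $\mat V$ is $\nu(x,r)=\pi(x)\sum_{k\ge r}D(k|x)/\bar\mu$, where $\bar\mu\le d$ is the mean duration. By $A3$, there are functions $\theta_x:[n_o]\to[-C,C]$ with
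\begin{equation}
\label{eq:theta}
\E[\theta_x(o_t)\,|\,x_t]=1[x_t=x].
\end{equation}

Segments with labels $y_1,\ldots,y_j$ and lengths $k_1,\ldots,k_j$ follow one another from a given time with probability $\pi(y_1)\prod_iX(y_{i+1}|y_i)\prod_iD(k_i|y_i)/\bar\mu$. Hence the process read backward is the HSMM with the same $D$ and $O$ and with the positive transition matrix $\tilde X(y|x)=X(x|y)\pi(y)/\pi(x)$. We call it the \emph{reversed model}. Its joint state $\tilde\zeta_t$ consists of $x_t$ and the age of the current segment.

Our estimates depend on how likely a segment is to end at a prescribed time. Define
\[
\delta=\max_{k,x}D(k|x),\qquad u=\sup_{x,\;k\ge1}\Prob\big(r_k=1\,|\,\zeta_0=(x,1)\big).
\]

\begin{lemma}
\label{lem:u}
We have $u\le4d\delta^2$ and $u\le(n+2)\sqrt\delta$.
\end{lemma}

The proof is in Appendix~\ref{app:aux}. Let $\mathcal E$ be the event that $\Sigma_x\ge d/(3K)$ for all $x$. Since $\Prob(\Sigma_x\le s)\le(Ks)^d/d!$,
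\begin{equation}
\label{eq:event}
\Prob(\mathcal E^c)\le n(e/3)^d,\qquad\text{and on }\mathcal E,\quad \delta\le3K/d,\quad u\le36K^2/d .
\end{equation}

Let $\mat Z$ be the countdown matrix, which maps the basis vector $(x,r)$ to $(x,r-1)$ for $r>1$ and to zero for $r=1$. It commutes with every $\Pi_x$, and $\|\mat Z\|_2\le1$. For $g\ge1$, write
\begin{equation}
\label{eq:split}
\mat V^g=\mat Z^g+\mat G^{(g)} .
\end{equation}
The column $(x,r)$ of $\mat G^{(g)}$ equals that of $\mat V^g$ if $r\le g$, and is zero otherwise. A passage from $(x,r)$ with $r\le g$ to $(y,r')$ requires a segment to end at time $g+r'-1$, after the one that ends at time $r-1$. So the entries of $\mat G^{(g)}$ lie in $[0,u]$, and its column sums are at most $1$. Since $\nu=\mat G^{(d)}\nu$, the entries of $\nu$ are also at most $u$, and in particular $ndu\ge1$.

\subsection{Summary of Results}

On the event $\mathcal E$, the matrix $\mat G^{(g)}$ has bounded Frobenius norm for every gap $g$. It is therefore the sum of a matrix of small rank and a matrix of small norm. Section~\ref{sec:rank} uses this to show that the forward messages of any pattern lie, up to error $d^{O(1)-\Omega(\tau)}$, in a space whose dimension is a small power of $d$. Section~\ref{sec:count} deduces that a moment tensor, at that precision, is described by far fewer than $d$ bits. Inference to constant accuracy needs $\Omega(d)$ bits, which gives the lower bound (Theorem~\ref{thm:lower}).

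For the upper bound (Theorem~\ref{thm:upper}), we construct unbiased estimates of the indicators of the joint latent states. Adding $m+1$ observations multiplies the range of counter values that can be estimated by $m$, and multiplies the size of the estimates by $d^{O(1)}$. With $m$ proportional to $\ell/\log d$, the whole range is reached in $O(\tau)$ rounds.

\section{Lower Bound for Inference in HSMM}
\label{sec:lower}

\begin{theorem}
\label{thm:lower}
Under $A1$--$A4$ there are constants $c,\epsilon_0>0$ with the following property. Let $\ell\le\sqrt d$, $q\le d^{1-\gamma}$, $T\ge4d$ and
\[
N\le d^{\,c\,\tau(\ell,d)} .
\]
Then every $(\ell,q,N)$-learner has error greater than $\epsilon_0$ with probability $1-O(1/d)$ over $D$ and the run of the learner. This holds even if the learner knows $X$, $O$ and the distributions of the weights.
\end{theorem}

We first analyze the rank of the forward messages and then count moment tensors.

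\subsection{Rank Analysis of Forward Messages}
\label{sec:rank}

Fix a pattern $s_1<\cdots<s_\ell$. For $w\in[n]^i$, the forward message $\alpha_i(w)\in\mathbb R^{nd}$ has entries
\[
\alpha_i(w)(\zeta)=\Prob(x_{s_1}=w_1,\ldots,x_{s_i}=w_i,\ \zeta_{s_i}=\zeta).
\]
Put $\alpha_0=\nu$, and let $Q_J=\sum_{j=1}^J\binom{\ell}{j}n^j$.

\begin{theorem}
\label{thm:rank}
For every $\eta\in(0,1]$, every integer $J\ge1$ and every $i\in[\ell]$, there is a subspace $\mathcal K_i\subseteq\mathbb R^{nd}$ with
\[
\dim\mathcal K_i\le Q_J\,\frac{ndu}{\eta^2},\qquad
\sum_{w\in[n]^i}\dist(\alpha_i(w),\mathcal K_i)\le Q_J\,\eta^J .
\]
\end{theorem}

\begin{proof}
Let $\mat G_1=\nu\one^\top$, and let $\mat G_k=\mat G^{(s_k-s_{k-1})}$ for $k\ge2$. The squared Frobenius norm of $\mat G_k$ is at most $ndu$. Truncating the singular value decomposition gives $\mat G_k=\mat A_k+\mat E_k$, where $\mat A_k$ has rank at most $\rho=ndu/\eta^2$ and $\|\mat E_k\|_2\le\eta$. Since $\rho\ge1$, we may take $\mat A_1=\mat G_1$ and $\mat E_1=0$.

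We have $\alpha_1(w)=\Pi_{w_1}\mat G_1\alpha_0$ and $\alpha_i(w)=\Pi_{w_i}\mat V^{s_i-s_{i-1}}\alpha_{i-1}(w_{<i})$ for $i\ge2$. Substitute \eqref{eq:split} repeatedly, stopping at the latest factor $\mat G_k$. This gives
\begin{equation}
\label{eq:unroll}
\alpha_i(w)=\sum_{k=1}^i\sum_{x}1[w_k=\cdots=w_i=x]\;\Pi_x\mat Z^{s_i-s_k}(\mat A_k+\mat E_k)\,\alpha_{k-1}(w_{<k}).
\end{equation}
Define subspaces by $\mathcal K_i^{(0)}=\mathcal K_0^{(j)}=\{0\}$ and
\[
\mathcal K_i^{(j)}=\sum_{k=1}^i\sum_x\Pi_x\mat Z^{s_i-s_k}\Big(\operatorname{range}\mat A_k+\mat E_k\mathcal K_{k-1}^{(j-1)}\Big).
\]
Let $R_i^{(j)}=\dim\mathcal K_i^{(j)}$ and $\Delta_i^{(j)}=\sum_w\dist(\alpha_i(w),\mathcal K_i^{(j)})$. Then $\Delta_i^{(0)}\le\sum_w\|\alpha_i(w)\|_1=1$. For fixed $k$ and $x$, each prefix $w_{<k}$ has exactly one extension for which the indicator in \eqref{eq:unroll} is nonzero. Therefore
\[
R_i^{(j)}\le n\sum_{k=1}^i\big(\rho+R_{k-1}^{(j-1)}\big),\qquad
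\Delta_i^{(j)}\le n\eta\sum_{k=2}^i\Delta_{k-1}^{(j-1)} .
\]
Since $\sum_{k=1}^i\binom{k-1}{j-1}=\binom ij$, induction on $j$ gives $R_i^{(j)}\le\rho\sum_{t=1}^j\binom itn^t$ and $\Delta_i^{(j)}\le\binom ij(n\eta)^j$. Take $\mathcal K_i=\mathcal K_i^{(J)}$.
\end{proof}

The exponent $\tau$ measures how large $J$ can be while $Q_J$ remains a small power of $d$.

\begin{lemma}
\label{lem:J}
For every $\gamma'>0$ there is $a\in(0,1]$, depending only on $n$ and $\gamma'$, such that $\ell\le Q_J\le d^{\gamma'}$ whenever $J=\lfloor a\tau\rfloor\ge1$.
\end{lemma}

The proof is in Appendix~\ref{app:aux}. A first consequence concerns the matrix that the spectral algorithm inverts. It needs no randomness and covers, for example, uniform and symmetric binomial durations.

\begin{corollary}
\label{cor:sing}
Assume $A1$, $A2$ and $\delta\le d^{-\gamma}$. Let $S_L$ and $S_R$ be any patterns with $|S_L|=\ell$ and $\max S_L<\min S_R$, and let $\mat M$ be the matrix of joint probabilities of $o_{S_R}$ and $o_{S_L}$. Then at most $d^{1-c}$ singular values of $\mat M$ exceed $d^{2-c\tau}$.
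\end{corollary}

\begin{proof}
Take $\eta=d^{-\gamma/8}$, and take $J$ from Lemma~\ref{lem:J} with $\gamma'=\gamma/8$. If $J=0$, the claim holds for $c\le a$ because $\|\mat M\|_2\le1$. Otherwise write $\mat M=\mat F\,[\alpha_\ell(w)]_w\,(O^{\otimes\ell})^\top$, where the messages are those of $S_L$, and $\mat F$ is the stochastic matrix of $o_{S_R}$ given $\zeta_{s_\ell}$. Replace each message by its projection onto $\mathcal K_\ell$. By Theorem~\ref{thm:rank} and Lemma~\ref{lem:u}, the new matrix has rank at most $Cd^{1-\gamma/8}$. It differs from $\mat M$ by at most $\sqrt{nd}\,Q_J\eta^J\le d^{2-a\gamma\tau/8}$ in $\|\cdot\|_1$, and hence in operator norm.
\end{proof}

For $\ell=O(\log d)$, all but a vanishing fraction of the $nd$ singular values that the observable representation of \cite{mb17} requires are therefore at most $d^{-\Omega(\log d)}$.

\subsection{Counting Moment Tensors}
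\label{sec:count}

Small singular values do not by themselves prevent inference, since an estimator need not invert $\mat M$. To exclude all estimators, we compare a covering number of the possible data distributions with the probability of a small ball of targets. This is a standard route to lower bounds, used for instance by Yang and Barron \cite{yb99}. The two estimates are proved in Appendices~\ref{app:net} and~\ref{app:ball}.

\begin{theorem}
\label{thm:net}
There is a constant $c_1>0$ such that every pattern $S$ with $|S|\le\ell$ has a list $\mathcal N_S$ of at most $\exp(d^{2\gamma/3})$ distributions with the following property. For every $D$ satisfying $A2$ and $\delta\le3K/d$, some member of $\mathcal N_S$ is within $d^{3-c_1\tau}$ of $P_S$ in $\|\cdot\|_1$.
\end{theorem}

\begin{theorem}
\label{thm:ball}
There is a constant $\epsilon_0>0$ such that, for every $T\ge4d$ and every fixed real function $\hat p$ on $[n_o]^T$,
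\[
\Prob\big(\mathcal E\text{ holds and }\|\hat p-p_T\|_1\le\epsilon_0\big)\le e^{-d}.
\]
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take $c=c_1/32$ and fix the internal randomness of the learner. If $c_1\tau<8$, then $N\le d^{1/4}$. The learner then has at most $n_o^{N\ell}\le n_o^{d^{3/4}}$ possible outputs, and the claim follows from Theorem~\ref{thm:ball}, a union bound and \eqref{eq:event}.

Now let $c_1\tau\ge8$. On $\mathcal E$, modify the experiment so that each request $S$ is answered from the member of $\mathcal N_S$ nearest to $P_S$. This changes the distribution of the transcript by at most $Nd^{3-c_1\tau}\le1/d$.

Pad all the lists to length $M=\lfloor\exp(d^{2\gamma/3})\rfloor$. For $\mathbf j\in[M]^q$, let $\mu_{\mathbf j}$ be the distribution of the transcript when the $k$th distinct pattern $S$ to be requested is always answered from member $j_k$ of $\mathcal N_S$. In the modified experiment, the probability of any given transcript equals its probability under some $\mu_{\mathbf j}$. The distribution of the transcript is therefore dominated by the measure $\sum_{\mathbf j}\mu_{\mathbf j}$, which has mass $M^q$ and does not depend on $D$. Each transcript determines an output, to which Theorem~\ref{thm:ball} applies. So the probability that the error is at most $\epsilon_0$ is bounded by
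\[
\Prob(\mathcal E^c)+\frac1d+M^qe^{-d}\le n(e/3)^d+\frac1d+\exp\big(d^{1-\gamma/3}-d\big). \qedhere
\]
\end{proof}

The same count limits every procedure that receives estimated moments, however the estimates were formed.

\begin{corollary}
\label{cor:pool}
Assume $A1$--$A4$ and $T\ge4d$. Fix at most $d^{1-\gamma}$ patterns of size at most $\ell$, and any map from their moment tensors to functions $\hat p$. With probability $1-O(1/d)$ over $D$, there are probability tensors within $d^{3-c_1\tau}$ of the true ones in $\|\cdot\|_1$ on which the map has error greater than $\epsilon_0$.
\end{corollary}

\begin{proof}
Use the nearest members of the lists $\mathcal N_S$. They lead to at most $\exp(d^{1-\gamma/3})$ different outputs, and Theorem~\ref{thm:ball} applies to each.
\end{proof}

\section{Optimal Selection of Observations}
\label{sec:upper}

\begin{theorem}
\label{thm:upper}
Under $A1$--$A4$ there is a constant $C$ with the following property. Let $C\log d\le\ell\le\sqrt d$, $T\ge1$ and $\epsilon\in(0,1)$. There is an $(\ell,1,N)$-learner with
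\[
N\le(T/\epsilon)^3\,d^{\,C\,\tau(\ell,d)}
\]
whose error is at most $\epsilon$ with probability $1-O(1/d)$. It uses $X$, $O$ and $K$ only through the dimensions and the values of the constants.
\end{theorem}

The pattern follows the idea of geometric spacing from \cite{mb17}, with several observations at each scale. We need a quantitative form of their rank condition. For $h\le d$, say that a pattern $S\subseteq\{0,1,\ldots\}$ \emph{resolves $h$ at cost $\kappa$} if, for all $y\in[n]$ and $r\in[h]$, there is a function $\phi_{y,r}$ with
\[
|\phi_{y,r}|\le\kappa,\qquad \E[\phi_{y,r}(o_S)\,|\,\zeta_0]=1[\zeta_0=(y,r)].
\]
The pattern $\{0,1\}$ resolves $1$ at constant cost: take $\phi_{y,1}=\theta_y(o_0)\theta_z(o_1)/X(z|y)$ for any $z\ne y$.

\subsection{Construction of the Pattern}

The first step joins adjacent intervals.

\begin{lemma}
\label{lem:glue}
If $S_0,\ldots,S_{m-1}$ each resolve $h$ at cost $\kappa$, then $\bigcup_i(ih+S_i)$ resolves $\min(mh,d)$ at cost $2n^2d\kappa$.
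\end{lemma}

\begin{proof}
Let $f_{x,t}(\zeta_0)=\Prob(\zeta_t=(x,1)\,|\,\zeta_0)$, and suppose $ih\le t<(i+1)h$. The function $\Prob(\zeta_t=(x,1)\,|\,\zeta_{ih})$ vanishes unless $r_{ih}\le h$. It is thus a combination, with coefficients in $[0,1]$, of the $nh$ indicators that $ih+S_i$ estimates. By the Markov property, $f_{x,t}$ is the conditional mean, given $\zeta_0$, of a function of $o_{ih+S_i}$ that is bounded by $nh\kappa$.

A $y$-segment ending at time $r-1$ either covers time $0$ or follows a segment that ends at some $t\in\{0,\ldots,r-2\}$. Hence
\[
1[\zeta_0=(y,r)]=f_{y,r-1}(\zeta_0)-\sum_{t=0}^{r-2}\sum_xX(y|x)D(r-1-t|y)f_{x,t}(\zeta_0).
\]
The absolute values of these coefficients sum to at most $n+1$.
\end{proof}

Used alone, Lemma~\ref{lem:glue} multiplies the number of observations by $m$. The second step allows all $m$ intervals to share one later copy of the pattern. Let $U_{zy}(k)$ be the probability that a $z$-segment starts at time $k$, given $\zeta_0=(y,1)$. Then $U_{zy}(1)=X(z|y)$ and $U_{zy}(k)\le u$ for $k\ge2$. Moreover, $U_{zy}(k)$ involves $D(j|\cdot)$ only for $j<k$.

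Let $c_0\le1/2$ be a sufficiently small constant. Call a pair of positive integers $(g,h)$ \emph{admissible} if $2h\le g$ and $g+2h\le c_0d$. For such a pair and a state $z$, define an $h\times h$ matrix $\Gamma=\Gamma^{z,g,h}$ as follows. Given that a $z$-segment starts at time $1-i$, let $\Gamma_{ij}$ be the probability that it covers time $0$ and that $\zeta_g=(z,j)$. Either this segment also covers time $g$, or it ends at a time $p\ge0$ and the segment covering $g$ starts at a time $g-p'>p$. Thus
\begin{equation}
\label{eq:gamma}
\Gamma_{ij}=D(g+i+j-1|z)+\sum_{\substack{p,p'\ge0\\ p+p'<g}}D(i+p|z)\,U_{zz}(g-p-p')\,D(j+p'|z).
\end{equation}
This matrix is \emph{symmetric}, whether or not $X$ is reversible. The symmetry is the key to the next result, which is proved in Appendix~\ref{app:wegner}.

\begin{theorem}
\label{thm:cond}
With probability $1-O(1/d)$, the event $\mathcal E$ holds and $\sigma_{\min}(\Gamma^{z,g,h})\ge d^{-6}$ for every $z$ and every admissible $(g,h)$.
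\end{theorem}

\begin{lemma}
\label{lem:step}
Suppose that the event of Theorem~\ref{thm:cond} holds and that $(g,h)$ is admissible. If $S$ resolves $h$ at cost $\kappa$, then $\{0,h\}\cup(h+g+S)$ resolves $h$ at cost $Cd^7\kappa$.
\end{lemma}

\begin{proof}
Fix $y$ and choose $z\ne y$. If $x_0=y$ and $x_h=z$, the segment covering time $h$ starts at some $k\in[h]$. By \eqref{eq:theta} and the Markov property, for every $j\in[h]$,
\[
\E\big[\theta_y(o_0)\,\theta_z(o_h)\,\phi_{z,j}(o_{h+g+S})\,\big|\,\zeta_0\big]=\sum_{k=1}^h\Gamma_{h+1-k,\,j}\,f_k(\zeta_0),
\]
where
\[
f_k(\zeta_0)=\sum_{r=1}^kU_{zy}(k-r+1)\,1[\zeta_0=(y,r)].
\]
Solve the first system for the $f_k$, and then the second for the indicators. The inverse of the first has absolute row sums at most $\sqrt h\,d^6\le d^7$. The second has diagonal entries $X(z|y)$, and its off-diagonal row sums are at most $hu\le X(z|y)/2$ when $c_0$ is small. Its inverse therefore has absolute row sums at most $2/X(z|y)$.
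\end{proof}

Algorithm~\ref{alg:pattern} alternates the two steps.

\begin{algorithm}[t]
\caption{Selection of observations}
\label{alg:pattern}
\begin{algorithmic}
\STATE {\bfseries Input:} $d$ and an integer $m$ with $2\le m\le\sqrt d$
\STATE {\bfseries Initialization:} $J=\lceil\log d/\log m\rceil$, \ $h_0=\lfloor c_0d/3\rfloor$, \ $h_j=\lceil h_0/m^j\rceil$ for $j\in[J]$, \ $S_J=\{0,1\}$
\FOR{$j=J$ {\bfseries down to} $1$}
\STATE $S_{j-1}=\{0,h_j,2h_j,\ldots,mh_j\}\cup\big((m+2)h_j+S_j\big)$
\ENDFOR
\STATE $S=\bigcup_{0\le i<d/h_0}(ih_0+S_0)$
\STATE {\bfseries Output:} $S$ and $S^*=(-S)\cup(1+S)\cup(2+S)$
\end{algorithmic}
\end{algorithm}

\begin{corollary}
\label{cor:pattern}
The output of Algorithm~\ref{alg:pattern} satisfies $0\in S\subseteq[0,d^2]$ and $|S^*|\le C_1m\log d$ for a constant $C_1\ge1$. With probability $1-O(1/d)$, the pattern $S$ resolves $d$ at cost $d^{11J}$, both in the model and in the reversed model.
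\end{corollary}

\begin{proof}
For $j\ge1$ we have $(m+3)h_j\le\frac52h_0+m+3\le c_0d$. Each round therefore adds $m+1$ points and increases the span by less than $d$. Since $S$ consists of a bounded number of translates of $S_0$, the first claim follows.

Assume the event of Theorem~\ref{thm:cond}. The pattern $S_J$ resolves $h_J=1$ at constant cost. Suppose that $S_j$ resolves $h_j$ at cost $\kappa$. For $0\le i<m$, apply Lemma~\ref{lem:step} with the admissible gap $g=(m+1-i)h_j$. After translation by $ih_j$, the resulting pattern is $\{ih_j,(i+1)h_j\}\cup((m+2)h_j+S_j)$. The union of these patterns is $S_{j-1}$. By Lemma~\ref{lem:glue}, it resolves $mh_j\ge h_{j-1}$ at cost $d^9\kappa$. A last use of Lemma~\ref{lem:glue} shows that $S$ resolves $d$ at cost $d^{9J+2}\le d^{11J}$. The reversed model also satisfies $A1$--$A4$, and we take $c_0$ small enough for both models.
\end{proof}

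\subsection{Inference from the Selected Observations}

It remains to pass from one moment tensor to the probabilities of whole sequences. The proof of the next result, in Appendix~\ref{app:stable}, adapts the error propagation argument of \cite{hkz12}.

\begin{theorem}
\label{thm:stable}
Consider two stationary HSMMs with the same $n$, $d$ and $n_o$, the second marked by primes. Suppose that a pattern $S\ni0$ resolves $d$ at cost $\kappa\ge1$ in the reversal of the first model, and also in the second model. Then, with $S^*=(-S)\cup(1+S)\cup(2+S)$,
\[
\|p_T-p'_T\|_1\le3T(nd\kappa)^3\,\|P_{S^*}-P'_{S^*}\|_1 .
\]
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $\ell\ge2C_1\log d$, and run Algorithm~\ref{alg:pattern} with $m=\lfloor\ell/(C_1\log d)\rfloor$. Then $2\le m\le\sqrt d$ and $|S^*|\le\ell$. Since $2+\ell/\log d\le m^C$ and $\tau\ge1$, we have $J\le C\tau$. Put $\kappa=d^{11J}$ and $\Delta=\epsilon/(3T(nd\kappa)^3)$.

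Consider all stationary HSMMs of the given dimensions in which $S$ resolves $d$ at cost $\kappa$. Among them, choose a maximal set of candidates whose tensors $P'_{S^*}$ are more than $\Delta/6$ apart in $\|\cdot\|_1$. A model is described by $O(d)$ numbers in $[0,1]$, namely the entries of $\nu$, $X$, $D$ and $O$. If these numbers differ by at most $\beta$ between two models, a step-by-step coupling over the span of $S^*$ shows that their tensors differ by at most $d^{O(1)}\beta$. So there are at most $\exp(Cd\log(d/\Delta))$ candidates.

The learner draws $N=\lceil Cd\log(d/\Delta)/\Delta^2\rceil$ samples through $S^*$, selects a candidate by minimum distance, and outputs its distribution $p'_T$. On the event of Corollary~\ref{cor:pattern}, the true tensor is within $\Delta/6$ of that of some candidate. By \eqref{eq:yatracos}, the selected candidate satisfies $\|P_{S^*}-P'_{S^*}\|_1\le\Delta$ with probability at least $1-1/d$. Theorem~\ref{thm:stable} then bounds the error by $\epsilon$. Finally, $N\le(T/\epsilon)^3d^{C\tau}$.
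\end{proof}

Theorems~\ref{thm:lower} and~\ref{thm:upper} also give the best balance between the size of the tensor and the size of the sample.

\begin{corollary}
\label{cor:balance}
Assume $A1$--$A4$ and let $T=4d$. Among the $(\ell,1,N)$-learners that have error at most $\epsilon_0$ with probability at least $1/2$, the least possible value of $\max(n_o^\ell,N)$ is $\exp\big(\Theta(\log^2d/\log\log d)\big)$.
\end{corollary}

\begin{proof}
If $\ell\ge\log^2d$, then $n_o^\ell\ge2^{\log^2d}$. Otherwise $\tau\ge\log d/\log(2+\log d)$, and Theorem~\ref{thm:lower} applies. For the upper bound, use Theorem~\ref{thm:upper} with $\ell=\lceil\log^{3/2}d\rceil$.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

For typical HSMMs, a moment tensor of logarithmic order contains enough information for inference, but $d^{\Theta(\log d)}$ samples are needed to extract it. Changing the spacing or the estimator can affect only the constant in the exponent. A method of moments with polynomially many samples must use either order $d^{\Omega(1)}$ or $d^{1-o(1)}$ different patterns. Two questions remain open. The first is whether an algorithm with running time $d^{O(\tau)}$ attains the optimal sample size. The second is whether Corollary~\ref{cor:sing} has a superpolynomial analogue without any bound on the duration probabilities.

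\section*{Appendix}
\appendix

\section{Analysis of the Lower Bound}

\subsection{Auxiliary Estimates}
\label{app:aux}

\begin{proof}[Proof of Lemma~\ref{lem:u}]
Condition on $\zeta_0=(x,1)$, and let $0=t_0<t_1<\cdots$ be the times at which segments end. Given the path up to $t_i$, the duration $t_{i+1}-t_i$ takes each value with probability at most $\delta$. Its conditional mean is therefore at least $\sum_{j\ge0}(1-j\delta)_+\ge1/(2\delta)$. Let $I=[k-d,k-1]$. Since $\sum_i1[t_i\in I](t_{i+1}-t_i)\le2d$, taking expectations gives $\sum_i\Prob(t_i\in I)\le4d\delta$. Hence $\Prob(r_k=1)\le\delta\sum_i\Prob(t_i\in I)\le4d\delta^2$.

For the second bound, let $h_x(k)$ be the probability that some segment ends at time $k$, given that an $x$-segment starts at time $1$. Put $H(0)=0$, $H(k)=\max_{x,\,j\le k}h_x(j)$ and $\bar D(k|x)=\sum_{j\ge k}D(j|x)$. Conditioning on the first duration gives
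\[
h_x(k)\le D(k|x)+\big(1-\bar D(k|x)\big)H(k-1).
\]
So $H$ grows by at most $\delta$ in one step. Once $H(k-1)\ge\sqrt\delta$, a state $x$ can increase it only if $\bar D(k|x)<\sqrt\delta$, and then by at most $D(k|x)$. These increases total at most $\sqrt\delta$ for each $x$. Thus $u\le\sup_kH(k)\le\sqrt\delta+\delta+n\sqrt\delta$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:J}]
For $J\ge1$ we have $\ell\le Q_J\le n^J\binom{\ell+J}{J}\le(en(1+\ell/J))^J$, and the last expression increases with real $J$. Put $\mu=2+\ell/\log d$. Then $1+\ell/(a\tau)\le1+(\mu\log\mu)/a\le\mu^2/a$. Therefore
\[
\log Q_J\le a\tau\log(en\mu^2/a)\le a\Big(2+\frac{\log(en/a)}{\log2}\Big)\log d .
\]
The coefficient of $\log d$ tends to zero with $a$.
\end{proof}

\subsection{Analysis of the Moment Tensors}
\label{app:net}

\begin{proof}[Proof of Theorem~\ref{thm:net}]
Marginalizing and applying the emission matrix do not increase $\|\cdot\|_1$ distances. We may therefore assume $|S|=\ell$ and work with the distribution of $x_S$. Take $\eta=d^{-\gamma/20}$, take $a$ and $J$ from Lemma~\ref{lem:J} with $\gamma'=\gamma/20$, and put $c_1=a\gamma/20$. If $J=0$, then $d^{3-c_1\tau}>2$ and a single distribution suffices. So let $J\ge1$.

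\emph{A short signature.} Put $\mat T_1(x)=\Pi_x$ and $\mat T_i(x)=\Pi_x\mat V^{s_i-s_{i-1}}$ for $i\ge2$. Then $\alpha_i(w)=\mat T_i(w_i)\alpha_{i-1}(w_{<i})$, $\Prob(x_S=w)=\one^\top\alpha_\ell(w)$ and $\|\mat T_i(x)\|_2\le\sqrt{nd}$. Using the subspaces of Theorem~\ref{thm:rank}, define
\[
\mathcal K=\operatorname{span}(\nu)+\sum_i\mathcal K_i,\qquad
\mathcal L=\mathcal K+\sum_{i,x}\mat T_i(x)\mathcal K .
\]
Here $ndu\le C$ by Lemma~\ref{lem:u}, and $\ell\le Q_J\le d^{\gamma/20}$. Hence $\dim\mathcal K\le Cd^{4\gamma/20}$ and $\dim\mathcal L\le Cd^{5\gamma/20}$. Let the columns of $\mat Y$ be an orthonormal basis of $\mathcal L$ whose first block $\mat Y_1$ spans $\mathcal K$.

The \emph{signature} of the model consists of the two dimensions and of the entries of
\[
\mat Y^\top\mat T_i(x)\mat Y_1\quad(i\in[\ell],\ x\in[n]),\qquad \mat Y^\top\nu,\qquad \mat Y^\top\one,
\]
rounded down to multiples of $\eta^J/(nd)$. The basis $\mat Y$ itself is not recorded. There are at most $Cd^{\gamma/2}$ entries, each of absolute value at most $\sqrt{nd}$. Since $J=O(\log d)$, the number of signatures is at most $\exp(Cd^{\gamma/2}\log^2d)\le\exp(d^{2\gamma/3})$. We form $\mathcal N_S$ from one model for each signature that occurs.

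\emph{Equal signatures give close distributions.} Let a second model, marked by primes, have the same signature. Corresponding matrices and vectors in the last display then differ by at most $\eta^J$ in $\|\cdot\|_2$. Put $\Theta=\mat Y'\mat Y^\top$, so that $\|\Theta\|_2\le1$ and $\|\Theta\nu-\nu'\|_2\le\eta^J$. If $f=\mat Y_1v\in\mathcal K$, then $\mat T'_i(x)\Theta f=\mat T_i'(x)\mat Y_1'v$ lies in $\mathcal L'$, and so
\[
\big(\Theta\mat T_i(x)-\mat T'_i(x)\Theta\big)f=\mat Y'\big(\mat Y^\top\mat T_i(x)\mat Y_1-\mat Y'^\top\mat T'_i(x)\mat Y'_1\big)v .
\]
Similarly, $\one^\top f-\one^\top\Theta f=(\mat Y^\top\one-\mat Y'^\top\one)^\top\mat Y^\top f$. Splitting an arbitrary $f$ into its components in $\mathcal K$ and $\mathcal K^\perp$, we obtain
\begin{equation}
\label{eq:intertwine}
\max\Big\{\big\|\big(\Theta\mat T_i(x)-\mat T'_i(x)\Theta\big)f\big\|_2,\ |\one^\top f-\one^\top\Theta f|\Big\}
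\le\eta^J\|f\|_2+2\sqrt{nd}\,\dist(f,\mathcal K).
\end{equation}
With the arguments $w$ omitted, the difference between the two probabilities of a word telescopes:
\begin{align*}
\one^\top\alpha_\ell-\one^\top\alpha'_\ell={}&(\one^\top-\one^\top\Theta)\alpha_\ell
+\sum_{i=1}^\ell\one^\top\mat T'_\ell\cdots\mat T'_{i+1}(\Theta\mat T_i-\mat T'_i\Theta)\alpha_{i-1}\\
&+\one^\top\mat T'_\ell\cdots\mat T'_1(\Theta\nu-\nu').
\end{align*}
The matrices $\mat T'_j(x)$ are nonnegative, and their sum over $x$ is stochastic. Hence, for every $f$,
\[
\sum_{w_{i+1},\ldots,w_\ell}|\one^\top\mat T'_\ell\cdots\mat T'_{i+1}f|\le\|f\|_1\le\sqrt{nd}\,\|f\|_2 .
\]
Now sum absolute values over $w$, using \eqref{eq:intertwine}, Theorem~\ref{thm:rank}, $\alpha_0\in\mathcal K$ and $\sum_w\|\alpha_i(w)\|_2\le1$. The two distributions differ in $\|\cdot\|_1$ by at most
\[
(\ell+2)\,n\sqrt{nd}\,\big(1+2\sqrt{nd}\,Q_J\big)\eta^J\le d^2\eta^J\le d^{3-c_1\tau}. \qedhere
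\]
\end{proof}

\subsection{Analysis of the Inference Error}
\label{app:ball}

We construct a bounded statistic of the test sequence whose mean reveals one column of $D$, up to a scalar and a triangular change of variables.

\begin{proof}[Proof of Theorem~\ref{thm:ball}]
Fix states $y\ne z$ and a small $\lambda>0$, and put $L=\lfloor\lambda d\rfloor$. The constants in this proof do not depend on $\lambda$.

\emph{A bounded statistic.} The variable $v_t=\theta_z(o_t)-\theta_y(o_t)$ has mean $1$ in state $z$ and mean $-1$ in state $y$. Let $B_t$ be the event that
\[
\sum_{j=1}^iv_{t-j}<0<\sum_{j=1}^iv_{t+1+j}\qquad\text{for all }i\in[L],
\]
and put $\psi_t=\theta_y(o_t)\theta_z(o_{t+1})1[B_t]$. Define $B'_t$ and $\psi'_t$ in the same way with $y$ and $z$ exchanged. If $3\le t'-t\le L+2$, then $B_t$ and $B_{t'}$ give opposite signs to $v_{t+2}+\cdots+v_{t'-1}$. So among any $L$ consecutive times at most three satisfy $B_t$, and the same holds for $B'_t$. Define $\Psi\in\mathbb R^{d-1}$ by
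\[
\Psi_k=\sum_{t=d+1}^{2d}\psi_t\psi'_{t+k}\quad\text{for }k\ge2L+2,\qquad\Psi_k=0\quad\text{otherwise}.
\]
It is a function of $o_1,\ldots,o_{4d}$ that does not depend on $D$, and $\|\Psi\|_1\le C/\lambda^2$ for every sequence.

\emph{Its mean.} Fix $D$ and assume $\mathcal E$. For $k\in[d-1]$, let $\xi_k$ be the probability that some $z$-segment ends at time $k$, given that a $z$-segment starts at time $1$. Then $\xi_k\le u/X(z|y)\le C/d$.

For $k\ge2L+2$, the variables $\psi_t$ and $\psi'_{t+k}$ use disjoint sets of observations. Given the latent path, the mean of their product is $1[A]$ times the conditional probabilities of $B_t$ and $B'_{t+k}$, where
\[
A=\{x_t=y,\ x_{t+1}=z,\ x_{t+k}=z,\ x_{t+k+1}=y\},\qquad
\Prob(A)=\nu(y,1)X(z|y)\,\xi_k\,X(y|z).
\]
Suppose that $A$ holds and that no further segment ends within distance $L$ of $t$ or $t+k$. The two conditional probabilities are then numbers $b$ and $b'$ that depend only on $O$ and $L$. They are bounded below by a constant, because a random walk with positive drift stays positive forever with positive probability. Segments end at three prescribed distinct times with probability at most $nu^3$. Hence
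\[
\big|\E[\psi_t\psi'_{t+k}]-bb'\,\Prob(A)\big|\le4Lnu^3\le C\lambda/d^2 .
\]
Sum over $t$ and $k$, and use $\xi_k\le C/d$ for $k<2L+2$. This gives
\[
\|\E\Psi-\omega\xi\|_1\le C\lambda,\qquad\text{where }\omega=d\,bb'\,\nu(y,1)X(z|y)X(y|z).
\]
Since $\pi(y)/d\le\nu(y,1)\le u$, we have $c\le\omega\le C$.

\emph{A volume bound.} Take $\epsilon_0=\lambda^3$, and let $\hat\Psi=\sum_w\hat p(w)\Psi(w)$, which is a fixed vector. If $\|\hat p-p_T\|_1\le\epsilon_0$, then $\|\hat\Psi-\E\Psi\|_1\le C\lambda$. Round $\omega$ to a point $\omega'$ of a fixed grid of mesh $\lambda$ in $[c,C]$. Since $\|\xi\|_1\le C$, we get $\|\xi-\hat\Psi/\omega'\|_1\le C\lambda$. So $\xi$ lies in one of at most $C/\lambda$ fixed balls, each of volume $(2C\lambda)^{d-1}/(d-1)!$.

We bound the probability of these balls without assuming $\mathcal E$. Condition on the weights of all states other than $z$. The substitution $W_{\cdot z}=\Sigma_zD(\cdot|z)$ has Jacobian $\Sigma_z^{d-1}$, so the density of $(D(k|z))_{k<d}$ is at most $\int_0^dK^ds^{d-1}\,\mathrm ds=K^dd^{d-1}$. Moreover, $\xi_k-D(k|z)$ is a polynomial in the entries $D(j|\cdot)$ with $j<k$. The map $(D(k|z))_{k<d}\mapsto\xi$ is therefore injective and preserves volume, so $\xi$ satisfies the same density bound. Since $d^{d-1}/(d-1)!\le e^d$, the probability in question is at most
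\[
(C/\lambda)\,(eK)^d\,(2C\lambda)^{d-1}.
\]
This is at most $e^{-d}$ if the constant $\lambda$ is small enough and $d$ is large.
\end{proof}

\section{Analysis of Algorithm~\ref{alg:pattern}}

\subsection{Conditioning of Matrix $\Gamma$}
\label{app:wegner}

We use an estimate of Wegner type \cite{wegner81}. Sen and Vir\'ag \cite{sv11} applied such estimates to random Toeplitz matrices. Rump \cite{rump03} showed that Hankel perturbations bring a Hankel matrix to singularity as easily as unstructured ones do. The argument below rests on a similar phenomenon for \eqref{eq:gamma}, which is symmetric but in general not Hankel.

\begin{lemma}
\label{lem:wegner}
Let $\Gamma(t)=\Gamma_0+\sum_{k\ge1}t_k\Gamma_k$ be a finite sum of real symmetric $h\times h$ matrices, with $\sum_{k\ge1}|f^\top\Gamma_kf|\ge1/2$ for every unit vector $f$. If the $t_k$ are independent with densities at most $\rho_k$, then
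\[
\Prob\big(\sigma_{\min}(\Gamma(t))\le\beta\big)\le4h\beta\sum_k\rho_k .
\]
\end{lemma}

\begin{proof}
The ordered eigenvalues $\lambda_1(t)\le\cdots\le\lambda_h(t)$ are Lipschitz, and so they are differentiable almost everywhere. At a point of differentiability, consider an eigenspace and the least index $i$ that belongs to it. By first-order perturbation theory, the right and left derivatives of $\lambda_i$ in $t_k$ are the least and the greatest eigenvalue of the compression of $\Gamma_k$ to this eigenspace. These two numbers agree, so $\partial_k\lambda_i=f^\top\Gamma_kf$ for every $k$ and every unit vector $f$ in the eigenspace. Hence, almost surely,
\[
\tfrac12\,1[\sigma_{\min}(\Gamma(t))\le\beta]\le\sum_k\sum_i|\partial_k\lambda_i|\,1[|\lambda_i|\le\beta].
\]
Fix $k$ and all the other coordinates. By the area formula,
\[
\int\sum_i|\partial_k\lambda_i|\,1[|\lambda_i|\le\beta]\,\mathrm dt_k
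=\int_{-\beta}^{\beta}\#\{(i,t_k):\lambda_i(t)=s\}\,\mathrm ds .
\]
For all but finitely many $s$, the function $t_k\mapsto\det(\Gamma(t)-s\mat I)$ is a nonzero polynomial of degree at most $h$. At each root it vanishes to order at least the dimension of the kernel. The last integral is therefore at most $2\beta h$. Taking expectations completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cond}]
Fix $z$ and an admissible pair $(g,h)$. Put $t_k=D(g+k|z)$ for $k\in[2h-1]$.

\emph{Independent variables.} Pair the weight $W_{g+k,z}$ with $W_{d+1-g-k,z}$. The first index is less than $d/2$ and the second is greater. Condition on the sums of these pairs and on all the unpaired weights. This fixes every $\Sigma_x$, and hence decides whether $\mathcal E$ holds. The matrix \eqref{eq:gamma} involves only durations less than $g+2h\le d/2$, so it is now a function of $t$ alone.

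The $t_k$ are conditionally independent. Let $\varphi_k$ be the density of the $k$th pair sum, evaluated at its realized value. The conditional density of $t_k$ is at most $\rho_k=dK^2/\varphi_k$. The pair sum lies in $[0,2]$, so $\E[1/\varphi_k]\le2$ and $\E\rho_k\le2dK^2$.

\emph{Affine dependence.} The factors $U_{zz}$ in \eqref{eq:gamma} do not involve $t$. If $D(i+p|z)$ is one of the $t_k$, then $p>g-h$. This forces $p'<h$ and $j+p'<2h\le g$, so $D(j+p'|z)$ is not one of the $t_k$. Thus $\Gamma=\Gamma_0+\sum_kt_k\Gamma_k$ with symmetric coefficients. Let $f\in\mathbb R^h$ be a unit vector, extended by zero. Substituting $s=g-p$, we find
\begin{equation}
\label{eq:grad}
f^\top\Gamma_kf=(f*f)_{k+1}+2\sum_{s=1}^{h-1}f_{k+s}\,\psi_s,
\end{equation}
where
\[
\psi_s=\sum_{p'=0}^{s-1}U_{zz}(s-p')\,\chi_{p'}\quad(1\le s<h),\qquad
\chi_{p'}=\sum_{j=1}^hD(j+p'|z)f_j\quad(0\le p'<h).
\]

\emph{The first term dominates.} The sequence $\chi$ is the restriction to an interval of the convolution of $(D(j|z))_{j\le2h}$ with the reflection of $f$. The sequence $\psi$ is the restriction to an interval of the convolution of $(U_{zz}(j))_{j\le h}$ with $\chi$. By \eqref{eq:four} and the theorem of Riesz,
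\[
\|\psi\|_{(4)}\le C_0^2\,(1+hu)\,2h\delta\,\|f\|_{(4)}\le\tfrac14\|f\|_{(4)}
\]
on $\mathcal E$, provided that $c_0$ is small. Regard the two terms of \eqref{eq:grad} as vectors indexed by $k\in[2h-1]$. The first has Euclidean norm $\|f\|_{(4)}^2$. The second has Euclidean norm at most $2\|f\|_{(4)}\|\psi\|_{(4)}\le\frac12\|f\|_{(4)}^2$. Hence $\sum_k|f^\top\Gamma_kf|\ge\frac12\|f\|_{(4)}^2\ge\frac12$.

Apply Lemma~\ref{lem:wegner} conditionally and then average. This gives
\[
\Prob\big(\mathcal E\text{ holds and }\sigma_{\min}(\Gamma)\le d^{-6}\big)\le4hd^{-6}\cdot2h\cdot2dK^2\le16K^2d^{-3}.
\]
There are at most $nd^2$ triples $(z,g,h)$, so a union bound and \eqref{eq:event} finish the proof.
\end{proof}

\subsection{Stability of Inference}
\label{app:stable}

\begin{proof}[Proof of Theorem~\ref{thm:stable}]
Put $\Lambda=nd\kappa$ and $\Delta=\|P_{S^*}-P'_{S^*}\|_1$. Define the matrices
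\[
\mat H(b,a)=\Prob(o_{1+S}=b,\ o_{-S}=a),\qquad
\mat H_o(b,a)=\Prob(o_{2+S}=b,\ o_1=o,\ o_{-S}=a).
\]
They are marginals of $P_{S^*}$, so $\|\mat H-\mat H'\|_1\le\Delta$ and $\sum_o\|\mat H_o-\mat H'_o\|_1\le\Delta$. For a word $w$ of length $t\ge0$, define the vector
\[
v_w(b)=\Prob\big((o_{1-t},\ldots,o_0)=w,\ o_{1+S}=b\big).
\]
Its entries sum to the probability of $w$.

\emph{The first model.} There are functions $\tilde\phi_\zeta$ bounded by $\kappa$ with $\E[\tilde\phi_\zeta(o_{-S})\,|\,\tilde\zeta_0]=1[\tilde\zeta_0=\zeta]$. Put
\[
\beta_w=\sum_\zeta\Prob\big((o_{1-t},\ldots,o_0)=w\,|\,\tilde\zeta_0=\zeta\big)\,\tilde\phi_\zeta .
\]
Given $\tilde\zeta_0$, the variable $\beta_w(o_{-S})$ has the same mean as the indicator of $w$, and the observations up to time $0$ are independent of the later ones. Together with stationarity, this gives
\begin{equation}
\label{eq:past}
v_w=\mat H\beta_w,\qquad v_{wo}=\mat H_o\beta_w,\qquad\sum_{w\in[n_o]^t}\|\beta_w\|_\infty\le\Lambda .
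\end{equation}

\emph{The second model.} Let $\mat F(b,\zeta)=\Prob'(o_S=b\,|\,\zeta_0=\zeta)$. Since $S$ resolves $d$, the matrix $\mat F$ has a left inverse $\Phi$ with entries bounded by $\kappa$. In particular, $\|\Phi f\|_1\le\Lambda\|f\|_1$. Put
\[
\mat A_o=\mat V'\sum_xO'(o|x)\Pi_x,\qquad\mat B_o=\mat F\mat A_o\Phi,\qquad\mat B_w=\mat B_{w_t}\cdots\mat B_{w_1}.
\]
If $\mat R(\zeta,a)=\Prob'(\zeta_1=\zeta,\ o_{-S}=a)$, then $\mat H'=\mat F\mat R$ and $\mat H'_o=\mat F\mat A_o\mat R$. For $t\ge1$ we have $\mat B_w=\mat F\mat A_{w_t}\cdots\mat A_{w_1}\Phi$. The matrices $\mat A_o$ are nonnegative and sum to $\mat V'$, and $v'_\emptyset=\mat F\nu'$. Hence, for all $t\ge0$,
\begin{equation}
\label{eq:future}
\mat B_o\mat H'=\mat H'_o,\qquad v'_w=\mat B_wv'_\emptyset,\qquad
\sum_{w\in[n_o]^t}\|\mat B_wf\|_1\le\Lambda\|f\|_1 .
\end{equation}

\emph{Comparison.} By \eqref{eq:past} and \eqref{eq:future},
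\[
v_{wo}-\mat B_ov_w=(\mat H_o-\mat H'_o)\beta_w+\mat B_o(\mat H'-\mat H)\beta_w .
\]
For each length of $w$, it follows that $\sum_{w,o}\|v_{wo}-\mat B_ov_w\|_1\le\Lambda(1+\Lambda)\Delta$. For a word of length $T$,
\[
v_w-v'_w=\sum_{t=1}^T\mat B_{w_{>t}}\big(v_{w_{\le t}}-\mat B_{w_t}v_{w_{<t}}\big)+\mat B_w(v_\emptyset-v'_\emptyset).
\]
Summing over $w$ and using \eqref{eq:future} once more, we obtain
\[
\|p_T-p'_T\|_1\le T\Lambda^2(1+\Lambda)\Delta+\Lambda\Delta\le3T\Lambda^3\Delta . \qedhere
\]
\end{proof}

\end{document}
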